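\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\FLew}{\ensuremath{\mathrm{FL_{ew}}}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\alg}[1]{\mathcal{#1}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Free}{\alg{F}_{\V}}
\newcommand{\standardL}{[0,1]_{\text{\rm\L}}}

\begin{document}

\title{Unification with parameters is undecidable\\ in every non-potent variety of \FLew-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a nontrivial free \FLew-algebra, term satisfiability is classical.
We study what happens when free generators may occur in the terms as coefficients.
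This is the analogue of Hilbert's tenth problem for the free algebra, known in logic as unification with parameters.
We prove that with three parameters it is undecidable in every variety of \FLew-algebras that is \emph{non-potent}, i.e., satisfies no identity $x^n\approx x^{n+1}$.
This covers \FLew\ itself, its involutive and weakly contractive extensions, MTL, BL, {\L}ukasiewicz logic and product logic.
In varieties containing all MTL-algebras, one parameter suffices.
Each of the latter varieties also has an algebra, presented by one generator and one relation, in which satisfiability of terms without coefficients is undecidable.
All these problems are $\Sigma_1$-hard, and they are $\Sigma_1$-complete if the variety is recursively axiomatizable.
\end{abstract}

\section{Introduction}

This paper is about solving equations in \FLew-algebras, the algebras of the full Lambek calculus with exchange and weakening.
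Hanikov\'a and Savick\'y \cite{HS} studied the set $\SAT(\alg A)$ of terms that take the value $1$ under some assignment in such an algebra $\alg A$.
They observed that deciding this set amounts to deciding solvability of finite systems of equations in $\alg A$, and they proposed a study of further fragments of existential theories.

Two of their results motivate our question.
First, $\SAT(\alg A)$ is classical exactly when $\alg A$ has a homomorphism onto the two-element Boolean algebra.
In particular, it is NP-complete for every nontrivial free algebra.
Second, most of the sets $\SAT(\alg A)$ are undecidable.
This is shown by counting, and the examples are infinitely generated MV-algebras built from undecidable sets of primes.
One would like to know whether equations can be solved effectively in algebras that have a finite description, above all in the free ones.
For free algebras, the question has content once the equations may have \emph{coefficients}, as they do over free groups or polynomial rings.
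It then reads: given a term $\varphi(\bar p,\bar x)$, are there terms $\bar\tau(\bar p)$ such that $\varphi(\bar p,\bar\tau(\bar p))$ is a theorem of the logic?
This is \emph{unification with parameters}.

For intuitionistic logic the problem is decidable, by a theorem of Rybakov \cite{Ryb}.
Je\v r\'abek \cite{JerPar} analyses it, together with its complexity, for many transitive modal logics.
Wolter and Zakharyaschev \cite{WZ} proved unification undecidable for some modal logics with the universal modality.
For logics with weakening and without contraction, several neighbouring problems are decidable.
These include finite consequence in \FLew\ \cite{BvA}, which is Tower-complete \cite{Tan}, and admissibility of parameter-free rules in {\L}ukasiewicz logic \cite{JerLuk}.
Work on unification in these logics has concentrated on projectivity and on the unification type \cite{Dzik,MS,AU,AS}.
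We know of no published result that settles the decidability of unification with parameters for \FLew.

We show that the problem is undecidable under a single weak assumption.
Let $\V$ be a variety of \FLew-algebras.
\begin{itemize}
\item If $\V$ satisfies no identity $x^n\approx x^{n+1}$, then unification with three parameters is undecidable in $\V$ (Theorem~\ref{th:main}).
\item If $\V$ contains all MTL-algebras, then it is undecidable with one parameter (Theorem~\ref{th:one}). This is optimal, since the parameter-free problem is NP-complete.
\item If $\V$ contains all MTL-algebras, then $\SAT(\alg A)$ is undecidable for an algebra $\alg A$ presented in $\V$ by one generator and one relation (Theorem~\ref{th:fp}).
\end{itemize}
The first theorem assumes no proof calculus and no representation by chains.
It applies to every variety in the list given in \cite[Section~2]{HS}, except for Heyting, G\"odel--Dummett and Boolean algebras.
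For these three the problem is decidable, by \cite{Ryb} or by local finiteness.

The proof reduces the question whether a loop in a finite simplicial complex can be contracted.
Topology has been used in related settings before.
Glass and Madden \cite{GM} used it to show that isomorphism of finitely presented abelian lattice-ordered groups is undecidable, and Marra and Spada \cite{MS} used it to determine the unification type of {\L}ukasiewicz logic.
In those settings, elements of free algebras \emph{are} piecewise linear functions.
An arbitrary variety of \FLew-algebras offers no such representation, and three steps make up for this.
To obtain solutions from a contraction of the loop, we use a classical argument on integral closure of monomial ideals (see \cite[Chapter~1]{HuSw}).
To obtain a contraction from a solution, we rescale a real valuation that need only respect multiplication and join.
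Finally, we exclude the zero solution by equations that still allow monomials of arbitrarily high degree.

\medskip
{\bf Paper structure overview.}
Section~\ref{s:prelim} fixes notation and states the cited results used in the reduction.
Section~\ref{s:poly} connects terms with real functions.
Section~\ref{s:loop} assigns a system of inequalities to each loop, and Section~\ref{s:zero} excludes its zero solution.
Section~\ref{s:main} proves the main theorem and draws some consequences.
Section~\ref{s:one} lowers the number of coefficients for varieties containing all MTL-algebras.

\section{Preliminaries}\label{s:prelim}

Our notation follows \cite{HS}; see \cite{GJKO} for background. We let $\N=\{0,1,\dots\}$.

An \emph{\FLew-algebra} $\langle A,\cdot,\to,\wedge,\vee,0,1\rangle$ is a bounded lattice with a commutative monoid operation $\cdot$, whose unit is the top element $1$, such that $x\cdot y\le z$ iff $x\le y\to z$.
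Multiplication is monotone and distributes over $\vee$, and one has $x\cdot y\le x$ and $x\cdot(x\to y)\le y$.
We write $\neg x$ for $x\to0$ and $x\equiv y$ for $(x\to y)\cdot(y\to x)$, and we put $x^0=1$.
The set $\{0,1\}$ is always a subalgebra.
\emph{MTL-algebras} form the variety generated by the linearly ordered \FLew-algebras.
One of them is the standard MV-algebra $\standardL$, where $x\cdot y=\max(0,x+y-1)$ and $x\to y=\min(1,1-x+y)$.

\begin{definition}
A variety $\V$ of \FLew-algebras is \emph{potent} if it satisfies $x^n\approx x^{n+1}$ for some $n$. Otherwise it is \emph{non-potent}.
\end{definition}

\begin{definition}
For an \FLew-algebra $\alg A$ and $\bar a\in A^k$, let $\SAT_{\bar a}(\alg A)$ be the set of terms $\varphi(p_1,\dots,p_k,\bar x)$ such that $\alg A\models\exists\bar x\,(\varphi(\bar a,\bar x)\approx1)$.
If $\alg A$ is the free algebra $\Free(k)$ of a variety $\V$ and $\bar a$ lists its free generators, this set is denoted $\SAT_k(\V)$.
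\end{definition}

Thus $\varphi\in\SAT_k(\V)$ iff $\V\models\varphi(\bar p,\bar\tau(\bar p))\approx1$ for some terms $\bar\tau$.
Allowing further variables in $\bar\tau$ changes nothing, as they can be replaced by $1$.
So $\SAT_k(\V)$ is the unification problem of $\V$ with $k$ parameters.

A \emph{system} is a finite set of inequalities $\varphi_i\le\psi_i$ between terms.
We identify it with the term $\prod_i(\varphi_i\to\psi_i)$, which has the value $1$ iff all the inequalities hold.
Hardness for $\Sigma_1$, the class of recursively enumerable sets, refers to many-one reductions.

The following estimate is well known.

\begin{lemma}\label{l:lip}
Let $\tau$ be a term with at most $L$ occurrences of variables.
Let $e,\bar a,\bar b$ be elements of an \FLew-algebra with $e\cdot a_i\le b_i$ and $e\cdot b_i\le a_i$ for all $i$.
Then $e^L\cdot\tau(\bar a)\le\tau(\bar b)$.
\end{lemma}

\begin{proof}
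Use induction on $\tau$, noting that the assumption is symmetric in $\bar a$ and $\bar b$.
If $\tau$ is $\tau_1\to\tau_2$, where $\tau_i$ has $L_i$ occurrences of variables, then
\[
e^{L_1+L_2}\cdot\tau(\bar a)\cdot\tau_1(\bar b)\le e^{L_2}\cdot\tau(\bar a)\cdot\tau_1(\bar a)\le e^{L_2}\cdot\tau_2(\bar a)\le\tau_2(\bar b).
\]
The other cases follow from monotonicity and from distributivity over $\vee$.
\end{proof}

We use three classical results.

\begin{fact}[H\"older; see \cite{BKW}]\label{f:holder}
A nontrivial abelian lattice-ordered group with a strong unit $u$ has a homomorphism of lattice-ordered groups into $\R$ that sends $u$ to $1$.
\end{fact}

\begin{fact}[Stone--Weierstrass, lattice form; see \cite{Stone}]\label{f:sw}
Suppose a set of continuous real functions on a compact space contains the constant $1$, separates points, and is closed under rational linear combinations, $\min$ and $\max$.
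Then it is uniformly dense among all continuous real functions on that space.
\end{fact}

\begin{fact}[Novikov, Boone; see \cite{Rot}, Chapters 11 and 12]\label{f:nb}
There is a finite simplicial complex $K$ with a base vertex such that the set of null-homotopic edge loops at that vertex is $\Sigma_1$-complete.
\end{fact}

For $K$ one takes a complex whose fundamental group has a $\Sigma_1$-complete word problem.
We fix $K$ throughout, with vertices $1,\dots,r$ and base vertex $1$.
A \emph{non-face} is a nonempty set of vertices that is not a simplex.
The realization $|K|$ consists of the nonnegative vectors in $\R^r$ whose coordinates sum to $1$ and whose support is a simplex.
Vertices are identified with unit vectors.

\section{Polynomials and valuations}\label{s:poly}

This section gives two ways of passing between \FLew-algebras and real numbers, one for each direction of the reduction.

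A \emph{monomial} is a term $p^{e}=p_1^{e_1}p_2^{e_2}p_3^{e_3}$ with $e\in\N^3$.
A \emph{polynomial} is a nonempty finite join of monomials.
Up to equivalence in \FLew, polynomials are closed under $\cdot$ and $\vee$.
Each polynomial lies above $(p_1p_2p_3)^n$ for all large $n$.

To a polynomial $P=\bigvee_{e\in E}p^e$ we assign the function
\[
[P](\alpha)=\min_{e\in E}\langle e,\alpha\rangle,\qquad \alpha\in\R_{\ge0}^3 .
\]
Clearly $[P\cdot Q]=[P]+[Q]$ and $[P\vee Q]=\min([P],[Q])$.
Let $\mathcal L$ be the set of all differences $[P]-[Q]$.
It is a group containing the coordinate functions.
It is closed under $\min$, and hence under $\max$, because
\[
\min([P]-[Q],\,[P']-[Q'])=[PQ'\vee P'Q]-[QQ'].
\]
So from any expression built from $\alpha_1,\alpha_2,\alpha_3$ by $+,-,\min,\max$, one can compute a representation $[P]-[Q]$ of the function it defines.
Finitely many members of $\mathcal L$ can be represented with the same $Q$.

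The next proof is the usual one for integral dependence of monomial ideals.

\begin{lemma}\label{l:cancel}
Let $P,Q$ be polynomials with $[P]\ge[Q]$.
There is a polynomial $D$ such that $D\cdot P\le D\cdot Q$ is valid in all \FLew-algebras.
\end{lemma}

\begin{proof}
Let $Q=\bigvee_jp^{b_j}$, and let $\mu=p^e$ be a monomial of $P$.
We claim that $e$ lies in the polyhedron $\mathrm{conv}\{b_j\}_j+\R^3_{\ge0}$.
Otherwise some linear form $\langle\,\cdot\,,\alpha\rangle$ is smaller at $e$ than its infimum on the polyhedron.
Since that infimum is finite, $\alpha\ge0$, and so $[P](\alpha)<[Q](\alpha)$, a contradiction.

Thus $e\ge\sum_j\lambda_jb_j$ for some $\lambda_j\ge0$ with sum $1$.
These linear conditions have integer coefficients, so the $\lambda_j$ can be taken rational, with a common denominator $n\ge1$.
Then $\mu^n\le\prod_j(p^{b_j})^{n\lambda_j}\le Q^n$.
For $D_\mu=\bigvee_{i=0}^{n-1}\mu^iQ^{n-1-i}$ we get
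\[
D_\mu\cdot\mu=\mu^n\vee\bigvee_{i=1}^{n-1}\mu^iQ^{n-i}\le\bigvee_{i=0}^{n-1}\mu^iQ^{n-i}=D_\mu\cdot Q .
\]
Let $D$ be the product of the $D_\mu$ over all monomials $\mu$ of $P$.
\end{proof}

\begin{lemma}\label{l:val}
Let $\varepsilon$ be an element of an \FLew-algebra with $\varepsilon^{n+1}<\varepsilon^n$ for all $n$.
Put $\Phi=\{a\mid a\ge\varepsilon^n\text{ for some }n\}$.
There is a map $\nu\colon\Phi\to\R$ such that
\[
\nu(\varepsilon)=1,\qquad \nu(a\cdot b)=\nu(a)+\nu(b),\qquad \nu(a\vee b)=\min(\nu(a),\nu(b)).
\]
In particular, $a\le b$ implies $\nu(a)\ge\nu(b)$.
\end{lemma}

\begin{proof}
The set $\Phi$ is closed under $\cdot$ and $\vee$.
Put $a\sim b$ iff $da=db$ for some $d\in\Phi$.
This is a congruence for both operations, and the quotient monoid is cancellative.
Let $G$ be its group of fractions.
The rule
\[
a/b\vee a'/b'=(ab'\vee a'b)/(bb')
\]
defines a semilattice operation on $G$.
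It extends the join of $\Phi/{\sim}$, and multiplication distributes over it.
Hence $G$ is an abelian lattice-ordered group.
The element $u=1/\varepsilon$ is a strong unit, since $b\ge\varepsilon^n$ gives $a/b\le u^n$.

Suppose $\varepsilon\sim1$, that is, $d=d\varepsilon$ for some $d\ge\varepsilon^n$.
Then $\varepsilon^n\le d=d\varepsilon^{n+1}\le\varepsilon^{n+1}$, contrary to the assumption.
So $G$ is nontrivial.
Take $h\colon G\to\R$ from Fact~\ref{f:holder} and let $\nu(a)=-h(a/1)$.
\end{proof}

\section{Loops and systems of inequalities}\label{s:loop}

We now express contractibility of a loop in $K$ by inequalities that use only $\cdot$ and $\vee$.

By a \emph{loop} we mean a sequence of vertices $\gamma=(v_0,\dots,v_m)$, $m\ge3$, in which consecutive vertices are equal or adjacent and $v_0=v_1=v_{m-1}=v_m=1$.
Any edge loop at the base vertex can be padded to this form.
By linear interpolation, $\gamma$ is also a map $[0,m]\to|K|$.

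Consider the rectangle $R=[0,m]\times[0,3]$ with coordinates $\xi,\eta$.
Label the integer points of its boundary as follows: $(j,0)$ has the label $v_j$, and all the others have the label $1$.
For each vertex $v$, let $h_v\colon R\to\R$ be the maximum of $0$ and of the functions
\[
1-\max(|\xi-j|,|\eta-k|),\qquad (j,k)\text{ a point with the label }v.
\]
Thus $h_v$ is positive exactly at the points whose distance, in the maximum norm, from some point labelled $v$ is less than $1$.

Let $\mathcal L_R$ be the set of functions on $R$ built from $\xi,\eta,1$ by $+,-,\min,\max$.
It contains each $h_v$.
For $f\in\mathcal L_R$, obtain $f^*\in\mathcal L$ by substituting
\[
\min(\alpha_1,m\alpha_3),\qquad\min(\alpha_2,3\alpha_3),\qquad\alpha_3
\]
for $\xi,\eta,1$ respectively.
Then $f^*(\alpha)=0$ if $\alpha_3=0$, and otherwise
\begin{equation}\label{e:star}
f^*(\alpha)=\alpha_3\cdot f\bigl(\min(\alpha_1/\alpha_3,m),\,\min(\alpha_2/\alpha_3,3)\bigr).
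\end{equation}
So $f\mapsto f^*$ is well defined and preserves $+,-,\min,\max$ and the order.
From $\gamma$, compute polynomials $P_v,Q_v$ with $h_v^*=[P_v]-[Q_v]$.

\begin{definition}
The system $S_\gamma$, in the unknowns $x_1,\dots,x_r,y$, consists of
\begin{align*}
Q_v\cdot x_v&\le P_v\cdot y&&\text{for each vertex }v,\\
y&\le\textstyle\bigvee_{v\in\sigma}x_v&&\text{for each non-face }\sigma,\\
x_1\cdots x_r&\le p_3\cdot y^r.
\end{align*}
A \emph{Lipschitz solution} of $S_\gamma$ is a tuple of Lipschitz functions $g_1,\dots,g_r,g\colon\N^3\to\R$ such that, for all vertices $v$ and non-faces $\sigma$,
\[
[Q_v]+g_v\ge[P_v]+g,\qquad g\ge\min_{v\in\sigma}g_v,\qquad g_1+\dots+g_r\ge\alpha_3+rg .
\]
\end{definition}

The conditions on a Lipschitz solution are those of $S_\gamma$ with $\cdot$, $\vee$, $\le$, $p_i$ read as $+$, $\min$, $\ge$, $\alpha_i$.

\begin{theorem}\label{th:loop}
Let $\gamma$ be a loop.
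\begin{itemize}
\item[(1)] If $\gamma$ is null-homotopic, then there are polynomials whose substitution for the unknowns makes $S_\gamma$ valid in all \FLew-algebras.
\item[(2)] If $S_\gamma$ has a Lipschitz solution, then $\gamma$ is null-homotopic.
\end{itemize}
\end{theorem}

\begin{proof}
Both parts go through the following conditions on functions $f_1,\dots,f_r\colon R\to\R$:
\begin{equation}\label{e:cover}
f_v\ge h_v\ \text{ for all }v,\qquad\min_{v\in\sigma}f_v\le0\ \text{ for all non-faces }\sigma,\qquad\sum_vf_v\ge1 .
\end{equation}

(1) Define a continuous map $F\colon R\to|K|$ as follows.
For $\eta\le1$ let $F(\xi,\eta)=\gamma(\xi)$.
Where $\xi\le1$, $\xi\ge m-1$ or $\eta\ge2$, let $F$ be the base vertex.
These prescriptions agree on their overlaps.
As $\gamma$ is null-homotopic, $F$ extends over the remaining rectangle $[1,m-1]\times[1,2]$.

Let $F_v$ be the $v$-th coordinate of $F$.
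Then $F_v>0$ wherever $h_v>0$.
Indeed, at distance less than $1$ from $(j,0)$ we have $F=\gamma(\xi)$ with $|\xi-j|<1$, so $F_{v_j}>0$.
At distance less than $1$ from any other labelled point, $F$ is the base vertex.

By Fact~\ref{f:sw}, there are rational multiples $q_v$ of members of $\mathcal L_R$ with $F_v-\frac1{2r}\le q_v\le F_v$.
Choose an integer $M\ge2$ such that all $Mq_v$ belong to $\mathcal L_R$, and put $f_v=\max(Mq_v,h_v)$.
Then $f_v$ is positive only where $F_v$ is positive, and the support of each value of $F$ is a simplex.
Moreover $\sum_vf_v\ge M/2\ge1$.
Hence \eqref{e:cover} holds.

Write $f_v^*=[X_v]-[Y]$ with polynomials $X_1,\dots,X_r,Y$.
Applying ${}^*$ to \eqref{e:cover} gives
\[
[Q_vX_v]\ge[P_vY],\qquad[Y]\ge\Bigl[\bigvee_{v\in\sigma}X_v\Bigr],\qquad[X_1\cdots X_r]\ge[p_3Y^r].
\]
Apply Lemma~\ref{l:cancel} to each of these finitely many inequalities, and let $D$ be the product of the resulting polynomials.
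Then
\[
DQ_vX_v\le DP_vY,\qquad DY\le\bigvee_{v\in\sigma}DX_v,\qquad DX_1\cdots X_r\le Dp_3Y^r
\]
are valid in all \FLew-algebras.
Multiplying the last inequality by $D^{r-1}$, we see that $x_v=DX_v$ and $y=DY$ are as required.

(2) Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers.
For $(\xi,\eta)\in R$ put
\[
f_v(\xi,\eta)=\lim_{n\to\mathcal U}\ \frac1n\,(g_v-g)(\lfloor n\xi\rfloor,\lfloor n\eta\rfloor,n).
\]
Since $g_v-g$ is Lipschitz, the sequence is bounded and $f_v$ is Lipschitz, hence continuous.
By \eqref{e:star},
\[
\tfrac1nh_v^*(\lfloor n\xi\rfloor,\lfloor n\eta\rfloor,n)=h_v(\lfloor n\xi\rfloor/n,\lfloor n\eta\rfloor/n),
\]
which tends to $h_v(\xi,\eta)$.
So the conditions on a Lipschitz solution yield \eqref{e:cover} in the limit.
In particular $f_v\ge0$, and
\[
F=(f_1,\dots,f_r)\big/\textstyle\sum_vf_v
\]
is a continuous map $R\to|K|$.

Let $\beta\colon\partial R\to|K|$ interpolate the labels linearly.
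It traverses $\gamma$ and is constant on the other three sides.
If the $v$-th coordinate of $\beta$ is positive at a boundary point, then that point is at distance less than $1$ from a point labelled $v$.
There $f_v\ge h_v>0$.
Thus the support of $\beta$ is contained in that of $F$ at each boundary point, and the straight-line homotopy from $\beta$ to $F|_{\partial R}$ stays in $|K|$.
As $F|_{\partial R}$ extends over $R$, the loop $\gamma$ is null-homotopic.
\end{proof}

\section{Excluding the zero solution}\label{s:zero}

The system $S_\gamma$ is always solved by setting every unknown to $0$.
We need further inequalities that reject $0$ and accept every polynomial.
A lower bound $(p_1p_2p_3)^n\le z$ will not do, because we have no computable bound on the degrees in Theorem~\ref{th:loop}(1).
Instead we use two auxiliary unknowns, each of which supplies the antecedent needed by the other.

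\begin{definition}
For terms $a,b,a',b',z$, the system $W(a,b,a',b';z)$, in two new unknowns $s,t$, is
\[
a\to(b\cdot a'\cdot s)\le s,\qquad b\to(a\cdot b'\cdot t)\le t,\qquad a\cdot s\cdot t\le z .
\]
\end{definition}

\begin{lemma}\label{l:W}
Suppose $(a'b')^n\le z$ is valid in all \FLew-algebras for some $n$.
Then there are terms $s,t$, in the variables of $a,b,a',b'$, that make $W(a,b,a',b';z)$ valid in all \FLew-algebras.
\end{lemma}

\begin{proof}
Let $s_0=t_0=1$, $s_{i+1}=a\to(ba's_i)$ and $t_{i+1}=b\to(ab't_i)$.
By induction and monotonicity, $s_{i+1}\le s_i$ and $t_{i+1}\le t_i$.
Hence $s_n$ and $t_n$ satisfy the first two inequalities.
Further,
\[
a\,s_{i+1}\,t_{i+1}\le b\,a'\,s_i\,t_{i+1}\le a'b'\cdot a\,s_i\,t_i ,
\]
so $a\,s_n\,t_n\le(a'b')^n\le z$.
\end{proof}

A term $\tau(p_1,p_2,p_3)$ \emph{preserves $1$} if $\tau(1,1,1)=1$ in the two-element Boolean algebra.
In that case $\tau(1,1,1)=1$ in every \FLew-algebra.
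Otherwise $\tau(1,1,1)=0$ in every \FLew-algebra.

\begin{lemma}\label{l:U}
For each nontrivial variety $\V$ of \FLew-algebras there is a system $U_\V(p_1,p_2,p_3,z,s,t)$ with the following properties.
\begin{itemize}
\item[(1)] For every polynomial $z$ there are terms $s,t$ in $p_1,p_2,p_3$ that make $U_\V$ valid in $\V$.
\item[(2)] If terms $z,s,t$ in $p_1,p_2,p_3$ make $U_\V$ valid in $\V$, then $z$ preserves $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $\V\models\neg(x^{k+1})\approx\neg(x^k)$ for some $k$.
Since $\neg(x^{n+1})=x\to\neg(x^n)$, we have $\V\models\neg(x^n)\approx\neg(x^k)$ for all $n\ge k$.
Let $U_\V$ be the single inequality
\[
\neg z\le\neg\bigl((p_1p_2p_3)^k\bigr).
\]
A polynomial lies above $(p_1p_2p_3)^n$ for some $n\ge k$, which gives (1).
Evaluation at $(1,1,1)$ gives (2).

Now suppose there is no such $k$.
Let $U_\V$ be $W(p_1,p_2,p_2p_3,p_1;z)$, that is,
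\[
p_1\to(p_2^2\,p_3\,s)\le s,\qquad p_2\to(p_1^2\,t)\le t,\qquad p_1\,s\,t\le z .
\]
Lemma~\ref{l:W} gives (1).
For (2), let $\tau(x)$ be either $s(x,1,1)$ or $t(1,x,1)$.
In both cases $x\to\tau(x)\le\tau(x)$ is valid in $\V$.
Starting from $0\le\tau(x)$, induction shows that $\neg(x^n)\le\tau(x)$ is valid in $\V$ for all $n$.
Assume $\tau(1)=0$.
Lemma~\ref{l:lip} with $e=x$ yields $x^L\cdot\tau(x)\le\tau(1)=0$ for some $L$.
Thus
\[
\neg(x^{L+1})\le\tau(x)\le\neg(x^L)\le\neg(x^{L+1})
\]
is valid in $\V$, contrary to our supposition.
So both $s$ and $t$ preserve $1$.
By the third inequality, so does $z$.
\end{proof}

\section{Free algebras of non-potent varieties}\label{s:main}

We can now prove the main theorem.
From here on, $Z$ denotes the term $x_1\cdots x_r\cdot y$.

\begin{theorem}\label{th:main}
Let $\V$ be a non-potent variety of \FLew-algebras.
Then $\SAT_3(\V)$ is $\Sigma_1$-hard, even for terms with a fixed number of unknowns that does not depend on $\V$.
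If $\V$ is recursively axiomatizable, then $\SAT_3(\V)$ is $\Sigma_1$-complete.
\end{theorem}

\begin{proof}
For a loop $\gamma$, let $\varphi_\gamma$ be the union of the systems $S_\gamma$ and $U_\V(\bar p,Z,s,t)$.
It has $r+3$ unknowns and is computable from $\gamma$.
By Fact~\ref{f:nb}, hardness follows once we show that $\varphi_\gamma\in\SAT_3(\V)$ iff $\gamma$ is null-homotopic.

If $\gamma$ is null-homotopic, Theorem~\ref{th:loop}(1) solves $S_\gamma$ by polynomials.
Then $Z$ becomes a polynomial, and Lemma~\ref{l:U}(1) supplies $s$ and $t$.

Conversely, take a solution of $\varphi_\gamma$ in $\Free(3)$, and let the terms $X_v(\bar p)$ and $Y(\bar p)$ represent the values of $x_v$ and $y$.
By Lemma~\ref{l:U}(2) their product preserves $1$, so each of them does.
Let $\varepsilon$ be the free generator of $\Free(1)$.
Since $\V$ is non-potent, its powers decrease strictly.
Take $\Phi$ and $\nu$ from Lemma~\ref{l:val}.
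For $\alpha\in\N^3$, write $\varepsilon^\alpha$ for $(\varepsilon^{\alpha_1},\varepsilon^{\alpha_2},\varepsilon^{\alpha_3})$.

Let $\tau$ be any term that preserves $1$.
By Lemma~\ref{l:lip} there is an $L$ with
\[
\varepsilon^{L\|\alpha-\alpha'\|_\infty}\cdot\tau(\varepsilon^{\alpha'})\le\tau(\varepsilon^\alpha)\qquad\text{for all }\alpha,\alpha'\in\N^3 .
\]
Taking $\alpha'=0$ shows that $\tau(\varepsilon^\alpha)\in\Phi$.
Applying $\nu$ then shows that $\alpha\mapsto\nu(\tau(\varepsilon^\alpha))$ is Lipschitz.
If $\tau$ is a polynomial, this function is the restriction of $[\tau]$.

The terms $X_v,Y$ make $S_\gamma$ valid in $\V$, so its inequalities hold at $\bar p=\varepsilon^\alpha$.
Applying $\nu$ to them, we find that
\[
g_v(\alpha)=\nu(X_v(\varepsilon^\alpha)),\qquad g(\alpha)=\nu(Y(\varepsilon^\alpha))
\]
form a Lipschitz solution.
By Theorem~\ref{th:loop}(2), $\gamma$ is null-homotopic.

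Finally, if $\V$ is recursively axiomatizable, one can enumerate all substitutions together with all identities valid in $\V$.
So $\SAT_k(\V)\in\Sigma_1$ for every $k$.
\end{proof}

A variety containing the standard MV-algebra or the standard product algebra is non-potent.
This gives the following cases.

\begin{corollary}
Unification with three parameters is $\Sigma_1$-complete for \FLew, involutive \FLew, weakly contractive \FLew, {\rm MTL}, {\rm SMTL}, {\rm BL}, {\rm SBL}, {\L}ukasiewicz logic and product logic.
\end{corollary}

The theorem also has a consequence in the language without coefficients.

\begin{corollary}
Let $\alg F$ be a free algebra with at least three free generators in a non-potent variety of \FLew-algebras.
It is undecidable whether a sentence $\forall p_1p_2p_3\,\exists\bar x\,(\varphi\approx1)$ holds in $\alg F$.
In particular, the first-order theory of $\alg F$ is undecidable.
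\end{corollary}

\begin{proof}
Let $\V$ be the variety.
If $\varphi\in\SAT_3(\V)$, the solving terms provide witnesses for every $\bar p$.
If the sentence holds, take three free generators for $\bar p$, and map the witnesses into $\Free(3)$ by sending the other generators to $1$.
\end{proof}

For BL-algebras, non-potency is the exact dividing line.

\begin{corollary}
Let $\V$ be a nontrivial variety of\/ {\rm BL}-algebras.
Then $\SAT_3(\V)$ is {\rm NP}-complete if $\V$ is potent, and undecidable otherwise.
\end{corollary}

\begin{proof}
Only the potent case remains, so let $\V\models x^n\approx x^{n+1}$.
Each BL-chain is an ordinal sum of linearly ordered Wajsberg hoops \cite{AM}.
A three-generated chain in $\V$ has at most four nontrivial summands, each with at most $n+1$ elements.
So $\Free(3)$ has only finitely many congruences with a linearly ordered quotient, and these quotients are finite.
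Being their subdirect product, $\Free(3)$ is finite, and the problem is in NP.
It is NP-hard already for terms without coefficients, by \cite[Theorem~3.5]{HS}.
\end{proof}

Theorem~\ref{th:loop} applies to some algebras that are not free as well.
Recall that the ideals of a commutative unital ring form an \FLew-algebra (cf.~\cite[Example~2.3]{HS}).

\begin{corollary}
Let $\alg A$ be the \FLew-algebra of ideals of the ring $k[T_1,T_2,T_3]$, where $k$ is a field, and let $a_i$ be the ideal generated by $T_i$.
Then $\SAT_{\bar a}(\alg A)$ is $\Sigma_1$-hard.
\end{corollary}

\begin{proof}
Add $\neg Z\le0$ to $S_\gamma$.
In $\alg A$, this says that all unknowns are nonzero ideals.
If $\gamma$ is null-homotopic, Theorem~\ref{th:loop}(1) gives such a solution.

Conversely, for $\alpha\in\N^3$ give $T_i$ the weight $\alpha_i$.
For a nonzero ideal $I$, let $\nu_\alpha(I)$ be the least weight of a monomial occurring in an element of $I$.
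Then $\nu_\alpha$ sends products of ideals to sums and joins to minima.
The least weight is attained on any finite generating set of $I$, so $\nu_\alpha(I)$ is a minimum of finitely many linear forms in $\alpha$.
Thus a solution in nonzero ideals gives a Lipschitz solution, and Theorem~\ref{th:loop}(2) applies.
\end{proof}

\section{One coefficient, or none}\label{s:one}

In this section we construct MTL-chains in which one element is implicitly definable and the three coefficients are terms in that element.

For $\alpha\in\N^3$ put
\[
(d_0,d_1,\dots,d_6)=(\infty,0,\alpha_1,\alpha_2,\alpha_3,0,0).
\]
Let $B_\alpha$ be the set of pairs $(\ell,j)\in\{0,\dots,6\}\times\N$ with $j\le d_\ell$.
We call $\ell$ the \emph{level} and $j$ the \emph{depth} of the pair.
Put $(\ell,j)\le(n,k)$ iff either $\ell>n$, or $\ell=n$ and $j\ge k$.
This is a chain with top $(0,0)$ and bottom $(6,0)$.
With $i=\min(\ell+n,6)$, define
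\begin{align*}
(\ell,j)\cdot(n,k)&=
\begin{cases}
(i,\min(j+k,d_i))&\text{if }\ell=0\text{ or }n=0,\\
(i,d_i)&\text{otherwise},
\end{cases}\\[1ex]
(\ell,j)\to(n,k)&=
\begin{cases}
(0,0)&\text{if }\ell>n,\\
(n-\ell,\max(k-j,0))&\text{if }\ell=n\text{ or }\ell=0,\\
(n-\ell,0)&\text{if }0<\ell<n.
\end{cases}
\end{align*}
Denote the resulting algebra by $\alg B_\alpha$, and let $c=(1,0)$.
We use the terms
\begin{gather*}
\pi_i(x)=(x\to x^{i+2})\to x^{i+1}\quad(i=1,2,3),\qquad\pi=\pi_1\cdot\pi_2\cdot\pi_3,\\
\theta(x)=(x^5\equiv\neg x)\cdot\neg\neg\pi(x).
\end{gather*}

\begin{lemma}\label{l:B}
Each $\alg B_\alpha$ is an \FLew-chain, and the following hold.
\begin{itemize}
\item[(1)] The map $(\ell,j)\mapsto1-\ell/6$ is a homomorphism $\alg B_\alpha\to\standardL$.
\item[(2)] $\pi_i(c)=(0,\alpha_i)$. An element has negation $0$ iff its level is $0$.
\item[(3)] The element $c$ is the only element of $\alg B_\alpha$ satisfying $\theta$.
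\item[(4)] For each term $\tau(x)$, the level of $\tau(c)$ does not depend on $\alpha$, and its depth is a Lipschitz function of $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplication is commutative with unit $(0,0)$.
In either bracketing of a product of three elements, the level $i$ is the sum of the levels truncated at $6$.
The depth is $d_i$ if at least two factors have positive level.
Otherwise it is the sum of the depths truncated at $d_i$.
So multiplication is associative.

For residuation, we list the elements $w$ with $w\cdot(\ell,j)\le(n,k)$, keeping in mind that level $6$ is a singleton.
If $\ell>n$, all $w$ qualify.
If $\ell\le n$, all $w$ of level greater than $n-\ell$ qualify, and none of smaller level does.
Let $w=(n-\ell,j')$.
If $0<\ell<n$, the product is $(n,d_n)$, so $w$ qualifies.
If $\ell=0$ or $\ell=n$, then $w$ qualifies iff $j'+j\ge k$.
In every case the qualifying elements are exactly those below or equal to $(\ell,j)\to(n,k)$.

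Item (1) and the statement on negation are read off the definitions.
For $i=1,2,3$ we have $c^{i+1}=(i+1,\alpha_i)$ and $c\to c^{i+2}=(i+1,0)$, which gives the rest of (2).
Since $c^5=(5,0)=\neg c$, it follows that $\theta(c)=1$.
In $\standardL$, the only solution of $x^5=\neg x$ is $5/6$.
By (1), an element satisfying $\theta$ therefore has level $1$, and so equals $c$.
This proves (3).

In (4), the level is determined by (1).
Once the levels of the arguments are fixed, the depth of the result of each operation is a fixed expression in the depths of the arguments and $\alpha_1,\alpha_2,\alpha_3$, built using $0,+,-,\min,\max$.
The claim follows by induction on $\tau$.
\end{proof}

Let $S_\gamma[x]$ be the system obtained from $S_\gamma$ by substituting $\pi_i(x)$ for $p_i$.

\begin{lemma}\label{l:sound}
Let $X_1,\dots,X_r,Y$ be terms in one variable.
Suppose that in every $\alg B_\alpha$ their values at $c$ have level $0$ and solve $S_\gamma[c]$.
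Then $\gamma$ is null-homotopic.
\end{lemma}

\begin{proof}
On level $0$, depth sends products to sums and joins to minima, and it reverses the order.
By Lemma~\ref{l:B}(2) and (4), the depths of $X_v(c)$ and $Y(c)$ form a Lipschitz solution of $S_\gamma$.
Apply Theorem~\ref{th:loop}(2).
\end{proof}

\begin{theorem}\label{th:one}
Let $\V$ be a variety of \FLew-algebras containing all {\rm MTL}-algebras.
Then $\SAT_1(\V)$ is $\Sigma_1$-hard.
It is $\Sigma_1$-complete if $\V$ is recursively axiomatizable.
\end{theorem}

\begin{proof}
Let $p$ be the parameter, and put $a=p^5\to\neg p$ and $b=\neg p\to p^5$.
Consider the system
\[
S_\gamma[p]\ \cup\ W(a,b,\pi(p),1;Z).
\]
If $\gamma$ is null-homotopic, substitute $\pi_i(p)$ for $p_i$ in the polynomials of Theorem~\ref{th:loop}(1).
This solves $S_\gamma[p]$, and the resulting value of $Z$ lies above a power of $\pi(p)$.
Lemma~\ref{l:W} supplies $s$ and $t$.

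Conversely, let terms $X_v,Y,s,t$ in $p$ make the system valid in $\V$.
Evaluate them first in $\standardL$, where $\pi(p)=1$ for $p>4/5$.
In this algebra, $e\to w\le w$ and $e<1$ imply $w=1$.
For $p>5/6$ we have $a<1$ and $b=1$, so the first inequality of $W$ gives $s=1$.
For $4/5<p<5/6$ we have $a=1$ and $b<1$, so the second gives $t=1$.
Term functions of $\standardL$ are continuous, so $s=t=a=1$ at $p=5/6$.
By the third inequality, $X_v(5/6)=Y(5/6)=1$.

By Lemma~\ref{l:B}(1), the elements $X_v(c)$ and $Y(c)$ have level $0$ in every $\alg B_\alpha$.
They solve $S_\gamma[c]$, because $\alg B_\alpha\in\V$.
By Lemma~\ref{l:sound}, $\gamma$ is null-homotopic.
The upper bound was shown in the proof of Theorem~\ref{th:main}.
\end{proof}

We finally return to satisfiability as defined in \cite{HS}, with no coefficients.

\begin{theorem}\label{th:fp}
Let $\V$ be a variety of \FLew-algebras containing all {\rm MTL}-algebras.
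Let $\alg A$ be the algebra presented in $\V$ by one generator $p$ and the relation $\theta(p)\approx1$.
Then $\SAT(\alg A)$ is $\Sigma_1$-hard.
It is $\Sigma_1$-complete if $\V$ is recursively axiomatizable.
\end{theorem}

\begin{proof}
Take a new unknown $x_0$, and consider the coefficient-free system
\[
S_\gamma[x_0]\ \cup\ \{\,1\le\theta(x_0),\ \neg Z\le0\,\}.
\]
Let $\gamma$ be null-homotopic.
Put $x_0=p$ and solve $S_\gamma[p]$ as in the previous proof, so that $Z\ge\pi(p)^n$ for some $n$.
In $\alg A$ we have $\neg\pi(p)=0$.
By induction, $\neg(\pi(p)^n)=0$ for every $n$.
Hence $\neg Z=0$, and the system is satisfied.

Conversely, let $X_0(p),\dots,X_r(p),Y(p)$ be a solution in $\alg A$.
By Lemma~\ref{l:B}(3), for each $\alpha$ there is a homomorphism $\alg A\to\alg B_\alpha$ sending $p$ to $c$.
It carries the solution to a solution in $\alg B_\alpha$.
By the same item, $X_0(c)=c$.
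By Lemma~\ref{l:B}(2), the value of $Z$ has level $0$, and hence so do its factors $X_1(c),\dots,X_r(c),Y(c)$.
Lemma~\ref{l:sound} shows that $\gamma$ is null-homotopic.

If $\V$ is recursively axiomatizable, the word problem of $\alg A$ is recursively enumerable, and therefore so is $\SAT(\alg A)$.
\end{proof}

When $\V$ is the variety of all \FLew-algebras, the word problem of this algebra $\alg A$ is decidable, by \cite{BvA}.
Moreover, $\alg A$ satisfies $\theta$ and has a homomorphism into every \FLew-algebra in which $\theta$ is satisfiable.
Since homomorphisms preserve satisfiability, we obtain the following.

\begin{corollary}
The set of terms satisfiable in every \FLew-algebra in which $\theta$ is satisfiable is $\Sigma_1$-complete.
\end{corollary}

\section{Conclusion and further research}

Without coefficients, the free algebras of all nontrivial varieties of \FLew-algebras satisfy the same terms.
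With three generators as coefficients, satisfiability can be decidable only if the variety satisfies some identity $x^n\approx x^{n+1}$.
Thus Rybakov's decidability theorem extends to no logic over \FLew\ that lacks this weak form of contraction.
For varieties containing all MTL-algebras, undecidability appears already with one coefficient in a free algebra, and with none in a finitely presented one.

Potency does not suffice for decidability with arbitrarily many parameters.
That problem contains the equational theory, which is undecidable for some varieties of Heyting algebras.
Our method says nothing about potent varieties, since Lemma~\ref{l:val} needs an element with infinitely many powers.

\bigskip
\noindent{\bf Unsolved problems.}
\begin{itemize}
\item For $n\ge2$, is unification with parameters decidable in the variety of all \FLew-algebras satisfying $x^n\approx x^{n+1}$?
\item For which non-potent varieties $\V$ is $\SAT_2(\V)$, or $\SAT_1(\V)$, decidable?
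\end{itemize}

\begin{thebibliography}{99}

\bibitem{AS} M.~Abbadini and L.~Spada. The unification type of {\L}ukasiewicz logic with a bounded number of variables. arXiv:2504.19011, 2025.

\bibitem{AM} P.~Aglian\`o and F.~Montagna. Varieties of BL-algebras I: general properties. \emph{J. Pure Appl. Algebra} 181:105--129, 2003.

\bibitem{AU} P.~Aglian\`o and S.~Ugolini. Projectivity in (bounded) integral residuated lattices. arXiv:2008.13181, 2020.

\bibitem{BKW} A.~Bigard, K.~Keimel and S.~Wolfenstein. \emph{Groupes et anneaux r\'eticul\'es}. Lecture Notes in Mathematics 608, Springer, 1977.

\bibitem{BvA} W.~J.~Blok and C.~J.~van Alten. The finite embeddability property for residuated lattices, pocrims and BCK-algebras. \emph{Algebra Universalis} 48:253--271, 2002.

\bibitem{Dzik} W.~Dzik. Unification in some substructural logics of BL-algebras and hoops. \emph{Rep. Math. Logic} 43:73--83, 2008.

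\bibitem{GJKO} N.~Galatos, P.~Jipsen, T.~Kowalski and H.~Ono. \emph{Residuated Lattices: An Algebraic Glimpse at Substructural Logics}. Elsevier, 2007.

\bibitem{GM} A.~M.~W.~Glass and J.~J.~Madden. The word problem versus the isomorphism problem. \emph{J. London Math. Soc.} (2) 30:53--61, 1984.

\bibitem{HS} Z.~Hanikov\'a and P.~Savick\'y. Term satisfiability in \FLew-algebras. \emph{Theoret. Comput. Sci.} 631:1--15, 2016. arXiv:1501.02250.

\bibitem{HuSw} C.~Huneke and I.~Swanson. \emph{Integral Closure of Ideals, Rings, and Modules}. Cambridge University Press, 2006.

\bibitem{JerLuk} E.~Je\v r\'abek. Admissible rules of {\L}ukasiewicz logic. \emph{J. Logic Comput.} 20:425--447, 2010.

\bibitem{JerPar} E.~Je\v r\'abek. Rules with parameters in modal logic I, II. arXiv:1305.4912, 2013, and arXiv:1905.13157, 2019.

\bibitem{MS} V.~Marra and L.~Spada. Duality, projectivity, and unification in {\L}ukasiewicz logic and MV-algebras. \emph{Ann. Pure Appl. Logic} 164:192--210, 2013.

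\bibitem{Rot} J.~J.~Rotman. \emph{An Introduction to the Theory of Groups}. Fourth edition, Springer, 1995.

\bibitem{Ryb} V.~V.~Rybakov. Rules of inference with parameters for intuitionistic logic. \emph{J. Symbolic Logic} 57:912--923, 1992.

\bibitem{Stone} M.~H.~Stone. The generalized Weierstrass approximation theorem. \emph{Math. Mag.} 21:167--184 and 237--254, 1948.

\bibitem{Tan} H.~Tanaka. Tower-complete problems in contraction-free substructural logics. arXiv:2201.02496, 2022.

\bibitem{WZ} F.~Wolter and M.~Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. \emph{ACM Trans. Comput. Logic} 9(4), 2008. arXiv:cs/0609052.

\end{thebibliography}

\end{document}
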